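\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Pure Exploration in Arbitrary Families of Bandits:\\
The Price of Not Knowing the Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the distribution-dependent rates of the simple and the cumulative
regret on arbitrary families of stochastic bandit environments. The main result
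concerns a countable list of forecasters, each with a claimed regret bound that
may be false. For any rate $\epsilon$ with $\ln n \ll \epsilon(n) \ll n$, we
build one forecaster that, in every fixed environment, matches the first
forecaster whose claim is true. It loses $C\epsilon(n)$ in cumulative regret and
$Ce^{-\epsilon(n)/C}$ in simple regret, where $C$ depends on the environment. No
gap or other structure is assumed. This is the trade-off that Bubeck, Munos and
Stoltz showed to be unavoidable with three Bernoulli arms. We deduce exactly
which pairs of rates are preserved under countable unions of families. For these
pairs, which include all polynomial ones, a family has a distribution-dependent
bound if and only if it splits into countably many families with a
distribution-free bound of the same order. Metric spaces then fall into four
classes according to their rates for continuous mean-payoff functions. Finally,
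we allow unbounded rewards and general topological spaces, and show that
exploring an infinite space requires lower confidence bounds for the mean.
\end{abstract}

\section{Introduction}

Guarantees for stochastic bandits come in two kinds. A distribution-free bound
holds with one constant over a whole family of environments. A
distribution-dependent bound describes each fixed environment as the number $n$
of rounds grows, and its constants may depend on that environment.

With finitely many arms the orders of magnitude are known. The
distribution-dependent cumulative regret is at best logarithmic
\cite{LR85,ACF02}. Bubeck, Munos and Stoltz \cite{BMS11} introduced the simple
regret, which measures the quality of a final recommendation. They showed that
it decreases at best exponentially, and that the two regrets compete: a
cumulative regret of order $\epsilon(n)$ forces a simple regret of order at
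least $e^{-D\epsilon(n)}$. For infinitely many arms they asked only whether the
regrets can be made $o(n)$ and $o(1)$, and proved that for continuous
environments on a metric space this is equivalent to separability.

We consider the question that lies between these two results. Which
distribution-dependent rates can be achieved on an arbitrary family, and does
anything other than these lower bounds separate them from distribution-free
rates?

A necessary condition is easy to find. If a family has a distribution-dependent
bound, sorting its environments by the size of their constants splits it into
countably many pieces, each with a distribution-free bound. The converse is a
problem of model selection: each piece has its own forecaster, and we do not know
which piece contains the environment. The same problem arises when one maximizes
a noisy function without knowing its form, or runs a contextual bandit without
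knowing the right features.

The difficulty is that $n$ noisy rewards only reveal differences of order
$n^{-1/2}$. A recommendation with regret $1/n$ cannot be told from one with
regret $n^{-2/3}$ by trying both. We therefore do not compare the forecasters at
the current horizon. A false regret bound is false at some fixed horizon and by
some fixed amount, and short replays of the forecasters will expose it. We
organize these replays so that they cost no more, in order of magnitude, than the
exploration of one suboptimal arm.

\medskip
General methods for combining bandit algorithms begin with Corral \cite{ALNS17}.
Lists of forecasters with claimed regret bounds are used in
\cite{CDP20,CDDGPP21}. The general guarantees of these methods are of order at
least $\sqrt n$. Pacchiano et al.\ \cite{Pac20} proved, with environments that
depend on the horizon, that such a loss is unavoidable up to a logarithm.
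Logarithmic guarantees are known under gap assumptions
\cite{AMM21,CDP20,WDZ22}.

The closest work on distribution-dependent rates with infinitely many arms
concerns the cumulative regret for Lipschitz mean-payoff functions. Kleinberg
and Slivkins \cite{KS10} obtain every rate above $\ln n$ on countable compact
metric spaces, and Kleinberg, Slivkins and Upfal \cite{KSU19} determine the
optimal polynomial exponent for each metric space. The logarithmic regime of
structured problems is the subject of \cite{GL97}, and the finitely-armed
trade-off is refined in \cite{ZCT23,FG21}. Learnability without rates is
characterized in other bandit settings in \cite{BHJ23,HW24}.

Several of our ideas come from elsewhere. Countable decompositions characterize
non-uniform learnability in classification \cite{BI94}. Keeping the first
hypothesis of a list that is not yet refuted is the method of \cite{Cov73,DP94}.
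Independent copies of a learner are evaluated at small sample sizes in
\cite{BHMHY21}. Following a tentative decision by a confirmation phase is
classical in coding with feedback \cite{YI79}.

\subsection*{Contents and structure of the paper}

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:main} contains the
main result, Theorem~\ref{th:main}: choosing among countably many arbitrary
forecasters has the same price as choosing among three arms. In
Section~\ref{sec:char} we determine all pairs of rates for which the necessary
condition above is also sufficient (Theorem~\ref{th:char}). The only
obstructions are strict forms of the three classical lower bounds.
Section~\ref{sec:metric} classifies metric spaces by their rates
(Theorem~\ref{th:metric}). All of this rests on the ability to certify that a
mean reward is large. Section~\ref{sec:lcb} shows that without this ability even
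convergence is impossible, and extends the separability theorem of \cite{BMS11}
to general spaces and reward models (Theorem~\ref{th:lcb}).

\section{Problem setup and notation}
\label{sec:setup}

The arms form a measurable space $\cX$. An environment $\nu$ is a Markov kernel
that assigns to each arm $x$ the law $\nu(x)$ of an observation. Each observation
contains a reward, which lies in $[0,1]$ until Section~\ref{sec:lcb}. The mean
reward of $x$ is $\mu(x)$, and $\mu^*=\sup_x\mu(x)$. In the usual bandit problem
the observation is just the reward. Richer observations cover contextual bandits
with i.i.d.\ contexts and episodic Markov decision processes, where an arm is a
policy.

At round $t$ a forecaster $A$ pulls an arm $I_t$, receives a fresh observation
from $\nu(I_t)$, and recommends an arm $J_t$. It may randomize, and it does not
know when the game stops. Its expected cumulative and simple regrets are
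\[
R_n(A,\nu)=\E\sum_{t=1}^n\bigl(\mu^*-\mu(I_t)\bigr)
\qquad\mbox{and}\qquad
r_n(A,\nu)=\E\bigl[\mu^*-\mu(J_n)\bigr].
\]

A \emph{cumulative rate} is a nondecreasing function
$\rho:[1,\infty)\to[1,\infty)$ such that $\rho(t)/t$ is nonincreasing. A
\emph{simple rate} is a nonincreasing function $\psi:(0,\infty)\to(0,1]$ that
tends to $0$. A family $\cF$ of environments \emph{admits} $(\rho,\psi)$ if there
is a forecaster $A$ such that, for each $\nu\in\cF$ and some $C=C(\nu)$,
\begin{equation}
\label{eq:admit}
R_n(A,\nu)\leq C\rho(n)
\qquad\mbox{and}\qquad
r_n(A,\nu)\leq C\psi(n/C)
\qquad\mbox{for all } n\geq1 .
\end{equation}
It admits $(\rho,\psi)$ \emph{uniformly} if $C$ can be taken independent of
$\nu$. The choice $\rho(t)=t$ puts no constraint on the cumulative regret, and
$\psi(t)=e^{-t}$ stands for exponential decrease. Both bounds in
\eqref{eq:admit} increase with $C$, so $C$ may be taken to be an integer. Hence a
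family that admits $(\rho,\psi)$ is a countable union of families that admit it
uniformly.

Our lower bounds use three standard facts \cite[Chapters 14 and 15]{LS20}. Let
$\P$ and $\P'$ be the laws of the first $n$ rounds in two environments $\nu$ and
$\nu'$ that differ only at the arm $x$. Then $\KL(\P,\P')$ equals
$\KL(\nu(x),\nu'(x))$ times the expected number of pulls of $x$ under $\P$.
Moreover, for every event $B$,
\begin{equation}
\label{eq:info}
\P(B)+\P'(B^c)\geq\tfrac12\,e^{-\KL(\P,\P')}
\qquad\mbox{and}\qquad
\P(B)\ln\frac1{\P'(B)}\leq\KL(\P,\P')+\ln2 .
\end{equation}

\section{Choosing a forecaster is no harder than choosing an arm}
\label{sec:main}

Let $A_1,A_2,\ldots$ be forecasters. (A finite list can be padded by repetition.)
Each $A_j$ comes with a \emph{claim}, made of two real sequences $(a_{j,n})_n$
and $(b_{j,n})_n$ with $b_{j,n}\to0$ as $n\to\infty$. The claim is \emph{true}
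in $\nu$ if
\[
R_n(A_j,\nu)\leq a_{j,n}
\qquad\mbox{and}\qquad
r_n(A_j,\nu)\leq b_{j,n}
\qquad\mbox{for all } n\geq1 .
\]
Nothing is assumed about a forecaster whose claim is false.

\begin{theorem}[Main result]
\label{th:main}
Let $\epsilon$ be a cumulative rate with $\epsilon(t)/\ln t\to\infty$ and
$\epsilon(t)/t\to0$. For every list of forecasters with claims, there is a
forecaster $M$ with the following property. Let $\nu$ be an environment in which
some claim is true, let $j^*$ be the first index of a true claim, and let
$\delta\in(0,1)$. Then there is a constant $C$ such that, for all $n\geq1$,
\begin{align*}
R_n(M,\nu)&\leq R_n(A_{j^*},\nu)+C\,\epsilon(n),\\
r_n(M,\nu)&\leq\max_{(1-\delta)n\leq m\leq n}r_m(A_{j^*},\nu)
+C\,e^{-\epsilon(n)/C}.
\end{align*}
\end{theorem}

The simplest list consists of forecasters that always pull and recommend one arm
and claim zero regret.

\begin{corollary}[Countably many candidate arms]
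\label{cor:count}
Let $\cX_0\subseteq\cX$ be countable and let $\epsilon$ be as above. There is a
forecaster with $R_n\leq C\epsilon(n)$ and $r_n\leq Ce^{-\epsilon(n)/C}$ in every
environment that has an optimal arm in $\cX_0$, where $C$ depends on the
environment.
\end{corollary}

The gaps of the suboptimal arms may accumulate at $0$. The cumulative bound was
known for Lipschitz environments on countable compact spaces \cite{KS10}; we see
that it needs no regularity at all. By \cite[Theorem~1]{BMS11}, the form of the
two remainder terms cannot be improved even for three Bernoulli arms. The proof
of Lemma~\ref{lm:lower} below shows that both growth conditions on $\epsilon$ are
necessary.

\begin{proof}[Proof of Theorem~\ref{th:main}]
From time to time $M$ audits the claims, and in between it follows the first
forecaster that was not rejected. A true claim must survive more and more tests.
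If the budget of an audit were simply shared among them, the probability of a
false rejection would not be exponentially small in the budget. Each test
therefore has two stages. The first stages are short and have a summable cost. A
second stage is long enough to make a false rejection exponentially unlikely, and
apart from finitely many tests it is almost never run.

\medskip
\textbf{Step 1} expresses the claims through observable quantities. A
\emph{check} consists of positive integers $j,m,k,p,q$ and a type, simple or
cumulative. We say that it is \emph{aimed at} $j$. One \emph{trial} of the check
takes $d=m+p+2$ rounds:
\begin{itemize}
\item run a fresh copy of $A_k$ for $p$ rounds, pull its recommendation, and call
the reward $Y$;
\item run a fresh copy of $A_j$ for $m$ rounds, call its average reward
$\overline Y$, pull its recommendation, and call the reward $Y'$.
\end{itemize}
The outcome of the trial is $Y-Y'-b_{j,m}$ for the simple type and
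$Y-\overline Y-a_{j,m}/m$ for the cumulative type. The unknown $\mu^*$ cancels in
its mean, which is respectively
\[
\theta=r_m(A_j,\nu)-b_{j,m}-r_p(A_k,\nu)
\qquad\mbox{or}\qquad
\theta=\frac{R_m(A_j,\nu)-a_{j,m}}{m}-r_p(A_k,\nu).
\]
Enumerate all checks as $\ell=1,2,\ldots$, and write $d_\ell$, $q_\ell$,
$\theta_\ell$ for their parameters. Put
\[
w_\ell=2^{\ell+1}d_\ell\,q_\ell^2
\qquad\mbox{and}\qquad
W(L)=w_1+\cdots+w_L,\quad W(0)=0 .
\]

Every check aimed at $j^*$ has $\theta_\ell\leq0$. If $j<j^*$, the claim of $A_j$
fails at some horizon $m$. Since $r_p(A_{j^*},\nu)\leq b_{j^*,p}\to0$, taking
$k=j^*$, then $p$ large, and then $q$ large gives a check aimed at $j$ with
$\theta_\ell\geq2/q_\ell$. We fix one such check for each $j<j^*$ and call it the
\emph{witness} against $j$. Let $\ell^*\geq1$ bound the indices of these finitely
many witnesses, and let $W^*=W(\ell^*)$.

\begin{figure}[t]
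\centering
\fbox{\begin{minipage}{0.92\textwidth}\small
Parameters: integers $s\geq1$ (the scale) and $L\geq0$ (the depth).

\medskip
For $j=1,2,\ldots$, go through the checks $\ell\leq L$ aimed at $j$ in increasing
order:
\begin{itemize}
\item[(1)] \emph{first stage}: make $\lceil s/(2^\ell d_\ell)\rceil$ trials;
\item[(2)] \emph{second stage}, run only if the first is positive: make
$2sq_\ell^2$ new trials;
\item[(3)] if both stages are positive, reject $j$ and move at once to $j+1$.
\end{itemize}
A stage is \emph{positive} if the average of its outcomes is at least $1/q_\ell$.

Stop at the first $j$ that is not rejected, and return it.
\end{minipage}}
\caption{\label{fig:audit}An audit.}
\end{figure}

\medskip
\textbf{Step 2} studies the audit of Figure~\ref{fig:audit}. It terminates,
because at most $L$ indices can be rejected. Check $\ell$ takes at most
$d_\ell(s+2sq_\ell^2)\leq w_\ell s$ rounds, so the duration $\tau$ of the audit
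is always at most $W(L)s$. We show that if $L\geq\ell^*$ and $W(L)\leq\sqrt s$,
then
\begin{equation}
\label{eq:audit}
\P\{\mbox{the audit does not return } j^*\}\leq2\sqrt s\,e^{-s/W^*}
\qquad\mbox{and}\qquad
\E\tau\leq(W^*+4)\,s .
\end{equation}

We may regard the trials of all stages as drawn in advance. Outcomes lie in an
interval of length $2$. By Hoeffding's inequality, an average of $N$ of them
deviates from its mean by $1/q_\ell$ or more in a given direction with
probability at most $\exp(-N/(2q_\ell^2))$. This is at most $e^{-s/w_\ell}$ for a
first stage and at most $e^{-s}$ for a second stage.

Let $G$ be the event that both stages of every witness are positive and that no
check $\ell\leq L$ aimed at $j^*$ has a positive second stage. Each check
$\ell\leq L$ violates this with probability at most $2e^{-s/W^*}$. Since
$L\leq W(L)\leq\sqrt s$ and $W^*\leq\sqrt s$,
\[
\P(G^c)\leq2\sqrt s\,e^{-s/W^*}\leq2\sqrt s\,e^{-\sqrt s}.
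\]
On $G$, each $j<j^*$ is rejected no later than at its witness, and $j^*$ is not
rejected. This proves the first bound.

For the second bound, the checks $\ell\leq\ell^*$ take at most $W^*s$ rounds. All
first stages together take at most
$\sum_{\ell\leq L}(2^{-\ell}s+d_\ell)\leq s+\sqrt s$ rounds. On $G$, any check
$\ell>\ell^*$ that is performed is aimed at $j^*$. A check $\ell\leq L$ aimed at
$j^*$ has a positive first stage with probability at most
$e^{-s/w_\ell}\leq e^{-\sqrt s}$. On $G^c$ we use
$\tau\leq W(L)s\leq s^{3/2}$. Therefore
\[
\E\tau\leq W^*s+2s+s^{3/2}e^{-\sqrt s}+2s^2e^{-\sqrt s}\leq(W^*+4)\,s,
\]
because $(u+2u^2)e^{-u}\leq2$ for $u\geq0$.

\medskip
\textbf{Step 3} defines $M$. Period $i\geq0$ consists of the rounds
$2^i\leq t<2^{i+1}$. Let $s_i$ be the power of two with
$\epsilon(2^i)\leq s_i<2\epsilon(2^i)$, and let $L_i$ be the largest $L\geq0$
with
\[
W(L)^2\leq\min\bigl\{s_i,\ 2^i/s_i\bigr\}.
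\]
The assumptions on $\epsilon$ give $s_i\to\infty$ and $L_i\to\infty$. If $i=0$ or
$s_i>s_{i-1}$, period $i$ opens with an audit of scale $s_i$ and depth $L_i$. Its
duration is at most $W(L_i)s_i\leq\min\{2^i,\sqrt{2^is_i}\}$, so it fits in the
period. The first audit has depth $0$, takes no time, and returns $1$.

Let $j_t$ be the output of the latest audit completed by the end of round $t$.
Apart from the fresh copies used in trials, $M$ keeps one \emph{working copy} of
each $A_j$. A round $t$ that is not part of an audit is given to the working copy
of $A_{j_t}$. This copy resumes where it stopped and sees only its own rounds. At
every round $t$, $M$ repeats the latest recommendation of the working copy of
$A_{j_t}$, or recommends a fixed arm if there is none yet.

Let $B_t$ be the event that $j_u\neq j^*$ for some $u\geq t$. For $t$ large, all
audits involved in $B_t$ have depth at least $\ell^*$. Their scales are distinct
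powers of two. If $t$ lies in period $i$, these scales are at least
$s_{i-1}\geq\epsilon(2^{i-1})\geq\epsilon(t)/4$. Summing the first bound of
\eqref{eq:audit} over them, and enlarging the constant to cover small $t$, we get
\begin{equation}
\label{eq:Bt}
\P(B_t)\leq C_1\exp\bigl(-\epsilon(t)/(8W^*)\bigr)
\qquad\mbox{for all } t\geq1 .
\end{equation}

Each round uses a fresh observation. We may therefore construct the process from
mutually independent objects: the audits, and one infinite run in $\nu$ of each
working copy. The schedule is a function of the audits alone. In particular the
events $B_t$, and the number $N_n$ of rounds given to the working copy of
$A_{j^*}$ up to round $n$, are independent of the run of that copy.

\medskip
\textbf{Step 4} bounds the cumulative regret. The regret of a round lies in
$[0,1]$, and there are three kinds of rounds.
\begin{itemize}
\item The working copy of $A_{j^*}$ contributes at most $R_n(A_{j^*},\nu)$, since
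$N_n\leq n$.
\item The other working copies contribute at most $\sum_{t\geq1}\P(B_t)$. This is
finite by \eqref{eq:Bt}, since $\epsilon(t)/\ln t\to\infty$.
\item Only finitely many audits have depth less than $\ell^*$, and their total
duration is bounded. The scales of the audits begun by round $n$ are distinct
powers of two below $2\epsilon(n)$, so they sum to less than $4\epsilon(n)$. By
\eqref{eq:audit}, the audits contribute at most $C_2+4(W^*+4)\epsilon(n)$.
\end{itemize}
As $\epsilon\geq1$, the first inequality of the theorem follows.

\medskip
\textbf{Step 5} bounds the simple regret. The number of audit rounds up to $n$ is
at most $\sum_{2^i\leq n}\sqrt{2^is_i}\leq5\sqrt{n\,\epsilon(n)}$, which is at
most $\delta n/2$ for large $n$. Let $t=\lceil\delta n/2\rceil$. Outside $B_t$,
all rounds from $t$ to $n$ that are not audit rounds go to $A_{j^*}$. Then
$N_n\geq(1-\delta)n$, and $M$ repeats the recommendation made by $A_{j^*}$ after
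$N_n$ rounds. Conditioning on the audits gives
\[
r_n(M,\nu)\leq\max_{(1-\delta)n\leq m\leq n}r_m(A_{j^*},\nu)+\P(B_t).
\]
We conclude with \eqref{eq:Bt} and $\epsilon(t)\geq\delta\epsilon(n)/2$. The
remaining small values of $n$ are absorbed in $C$.
\end{proof}

\section{From distribution-free to distribution-dependent bounds}
\label{sec:char}

We call a pair of rates $(\rho,\psi)$ \emph{admissible} if
\begin{itemize}
\item[(a)] $\rho(t)/\ln t\to\infty$;
\item[(b)] for every $c>0$ there is $C$ such that $e^{-c\rho(n)}\leq C\psi(n/C)$
for all $n\geq1$;
\item[(c)] $\ln\bigl(1/\psi(t)\bigr)/t\to0$.
\end{itemize}
These are strict forms of three lower bounds for finitely many arms: the bound of
Lai and Robbins, the trade-off of \cite[Theorem~1]{BMS11}, and the exponential
bound of \cite[Corollary~1]{BMS11}. For $\alpha\in(0,1]$ and $\beta>0$, every
pair of order $(n^\alpha,n^{-\beta})$ or $(\ln^2n,n^{-\beta})$ is admissible. The
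pair $(n^\alpha,e^{-n^\beta})$ is admissible exactly when $\beta\leq\alpha$ and
$\beta<1$.

\begin{theorem}
\label{th:char}
For a pair of rates $(\rho,\psi)$, the following are equivalent.
\begin{itemize}
\item[(i)] The pair is admissible.
\item[(ii)] On every space of arms, a countable union of families that admit
$(\rho,\psi)$ also admits $(\rho,\psi)$.
\item[(iii)] On every space of arms, a family admits $(\rho,\psi)$ if and only if
it is a countable union of families that admit $(\rho,\psi)$ uniformly.
\end{itemize}
\end{theorem}

When only one regret matters, the criterion involves nothing but ordinary minimax
values with a known horizon. Say that $\cG$ has \emph{minimax simple rate} $\psi$
if $\inf_A\sup_{\nu\in\cG}r_n(A,\nu)\leq C\psi(n/C)$ for some $C$ and all $n$.
Say that it has \emph{minimax cumulative rate} $\rho$ if
$\inf_A\sup_{\nu\in\cG}R_n(A,\nu)\leq C\rho(n)$ for some $C$ and all $n$.

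\begin{corollary}
\label{cor:minimax}
Let $\psi$ satisfy {\rm(c)}. Some forecaster satisfies the second inequality of
\eqref{eq:admit} in every environment of $\cF$ if and only if $\cF$ is a
countable union of families with minimax simple rate $\psi$.

If $\cF$ is complete and separable for the distance
$\sup_x\|\nu(x)-\nu'(x)\|_{\mathrm{TV}}$, this holds if and only if every
nonempty closed subfamily has a nonempty relatively open part with minimax simple
rate $\psi$.

Both statements also hold for the first inequality of \eqref{eq:admit} and the
minimax cumulative rate $\rho$, provided that $\rho$ satisfies {\rm(a)}.
\end{corollary}

The local criterion has the same form as the max-min-covering dimension of
\cite{KSU19}, with minimax regrets in place of covering numbers.

\begin{example}
On $[0,1]^d$, one forecaster has simple regret $O(1/n)$ in every environment
whose mean-payoff function is a polynomial, whatever its degree and however
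degenerate its maxima. (The minimax rate is $n^{-1/2}$ already in degree one.)

To see this, fix the degree and write $\mu_\theta$ for the polynomial with
coefficients $\theta$. There is a semialgebraic choice $x(\theta)$ of a
maximizer. By $C^1$ cell decomposition, the coefficient space is a countable
union of compact sets on which $x(\cdot)$ is Lipschitz
\cite[Chapters 6 and 7]{vdD98}. On one such set, least squares on a fixed grid,
followed by a projection onto the set, gives an estimate $\theta'$ with
$\E\|\theta'-\theta\|^2=O(1/n)$ uniformly. The regret of $x(\theta')$ is at most
\[
\mu_{\theta-\theta'}\bigl(x(\theta)\bigr)-\mu_{\theta-\theta'}\bigl(x(\theta')\bigr)
=O\bigl(\|\theta-\theta'\|^2\bigr),
\]
so Corollary~\ref{cor:minimax} applies.
\end{example}

\subsection{The three conditions are necessary}

\begin{lemma}
\label{lm:lower}
Let $(\cX,d)$ be a countably infinite compact metric space. There is a countable
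family of Bernoulli environments on $\cX$, with continuous mean-payoff functions,
that admits only admissible pairs.
\end{lemma}

\begin{proof}
By Baire's theorem the isolated points of $\cX$ are dense, so there are
infinitely many of them. Choose distinct isolated points $x_0,x_1,\ldots$ that
converge to a point $x_\infty$. Put $\eta(x)=\min\{d(x,x_\infty),1/4\}$ and
$\eta_k=\eta(x_k)>0$. The family consists of the following environments, where
$k\geq1$:
\begin{itemize}
\item $\nu_0$ has mean $1/2$ at $x_0$ and $1/4$ elsewhere, and $\nu_k$ differs
from it only at $x_k$, where the mean is $3/4$;
\item $\nu'_0$ has mean-payoff function $1/2-\eta$, and $\nu'_k$ differs from it
only at $x_k$, where the mean is $1/2+\eta_k$.
\end{itemize}
Let $A$ satisfy \eqref{eq:admit}, with constants $C_k$ in $\nu_k$ and $C'_k$ in
$\nu'_k$. Write $\P_k$ and $\P'_k$ for the corresponding laws of the first $n$
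rounds.

Fix $c>0$. Let $K\geq4C_0/c$ be an integer and let $C=\max_{0\leq k\leq K}C_k$.
Under $\nu_0$, the arms other than $x_0$ are pulled at most $4C_0\rho(n)$ times
in expectation. So for each $n$, some $x_k$ with $1\leq k\leq K$ is pulled at
most $c\rho(n)$ times in expectation. The divergence between the Bernoulli laws
of parameters $1/4$ and $3/4$ is less than $1$, hence
$\KL(\P_0,\P_k)\leq c\rho(n)$.

We apply the first inequality of \eqref{eq:info} twice. With
$B=\{J_n\neq x_0\}$ it gives
\[
2C\psi(n/C)\geq r_n(A,\nu_0)+r_n(A,\nu_k)\geq\tfrac18\,e^{-c\rho(n)},
\]
which proves (b). With $B$ the event that $x_0$ is pulled fewer than $n/2$ times,
it gives
\[
2C\rho(n)\geq R_n(A,\nu_0)+R_n(A,\nu_k)\geq\tfrac n{16}\,e^{-c\rho(n)}.
\]
Since $c\rho(n)\leq e^{c\rho(n)}$, we get $\ln n\leq2c\rho(n)+\ln(32C/c)$. As $c$
is arbitrary, (a) follows.

Now fix $k\geq1$. In $\nu'_k$ every arm other than $x_k$ has regret at least
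$\eta_k$, so $\P'_k\{J_n=x_k\}\geq1/2$ for large $n$. Also
\[
\KL(\P'_k,\P'_0)\leq2n\eta_k\ln\frac{1+2\eta_k}{1-2\eta_k}\leq16\,n\eta_k^2 .
\]
By the second inequality of \eqref{eq:info}, for large $n$,
\[
C'_0\,\psi(n/C'_0)\geq\eta_k\,\P'_0\{J_n=x_k\}\geq\frac{\eta_k}4\,e^{-32n\eta_k^2}.
\]
Thus $\limsup_t\ln(1/\psi(t))/t\leq32C'_0\eta_k^2$. Letting $k\to\infty$ proves
(c).
\end{proof}

\subsection{Proofs of Theorem~\ref{th:char} and Corollary~\ref{cor:minimax}}

\begin{proof}[Proof of Theorem~\ref{th:char}]
Assume (i). We first choose $\epsilon$. Let $h(t)=1+\ln(t/\psi(t))$, which is
nondecreasing and is $o(t)$ by (c). Put
\[
\epsilon_0(t)=\sup_{u\geq1}\sqrt{u\,h(u)}\,\min\{1,t/u\}.
\]
This is a cumulative rate with $\epsilon_0(t)=o(t)$, and
$\epsilon_0(t)/h(t)\geq\sqrt{t/h(t)}\to\infty$. By (a), the rate
$\epsilon=\min\{\rho,\epsilon_0\}$ satisfies the assumptions of
Theorem~\ref{th:main}.

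Let $\cF=\bigcup_i\cF_i$, where $\cF_i$ admits $(\rho,\psi)$ by means of the
forecaster $A^{(i)}$. For every pair of positive integers $(i,k)$, put $A^{(i)}$
in the list with the claim $\bigl(k\rho(n),\,k\psi(n/k)\bigr)$. In each
$\nu\in\cF$ some claim is true. Let $k$ be the constant of the first true claim.
Theorem~\ref{th:main} with $\delta=1/2$ gives $R_n(M,\nu)\leq(k+C)\rho(n)$ and
\[
r_n(M,\nu)\leq k\,\psi\bigl(n/(2k)\bigr)+Ce^{-\rho(n)/C}+Ce^{-\epsilon_0(n)/C}.
\]
The second term is controlled by (b). The third is $O(\psi(n))$ because
$\epsilon_0/h\to\infty$. This proves (ii).

Statement (ii) implies (iii) by the observation that follows \eqref{eq:admit}.

Assume (iii). A single environment with an optimal arm admits every pair
uniformly. The countable family of Lemma~\ref{lm:lower} therefore admits
$(\rho,\psi)$, and (i) follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
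Necessity of the decomposition follows by sorting the constants. For sufficiency,
we remove the knowledge of the horizon on each piece and apply
Theorem~\ref{th:char}.

For the simple regret, run forecasters that achieve twice the assumed minimax
bound at the horizons $1,2,4,\ldots$ one after the other. Repeat the
recommendation of the last completed run, whose horizon is at least $n/4$ at
round $n$. The piece then uniformly admits the admissible pair $(t,\psi)$.

For the cumulative regret, we may assume $\rho(t)=o(t)$, since otherwise every
forecaster has rate $\rho$. Use successive runs with horizons
$N_i=\max\{n:\rho(n)\leq2^i\rho(1)\}$, for $i\geq0$. If round $n$ lies in run
$i\geq1$, then $n>N_{i-1}$ and so $\rho(n)>2^{i-1}\rho(1)$. The regret so far is
$O(2^i)=O(\rho(n))$. Recommending a uniformly chosen past arm gives a simple
regret $O(\rho(n)/n)$, and a pair of order $(\rho(t),\rho(t)/t)$ is admissible.

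We turn to the local criterion. If two environments are at distance $\gamma$,
their mean-payoff functions differ by at most $\gamma$, and the laws of $n$
rounds differ by at most $n\gamma$ in total variation. So $r_n(A,\cdot)$ and
$R_n(A,\cdot)$ are continuous, and the set where $A$ satisfies the relevant
inequality of \eqref{eq:admit} with a given integer $C$ is closed. By Baire's
theorem, one of these sets has nonempty interior relative to any given nonempty
closed subfamily.

Conversely, call a set \emph{decomposable} if it is a countable union of families
with the given minimax rate. Let $U$ be the union of all decomposable open
subsets of $\cF$. By separability $U$ is a countable union of them, hence
decomposable. If $\cF\setminus U$ were nonempty, the criterion would give an open
set $V$ such that $V\setminus U$ is nonempty and has the minimax rate. Then $V$
would be decomposable, contrary to $V\not\subseteq U$.
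\end{proof}

\section{Rates for continuous--armed bandits}
\label{sec:metric}

Let $\cX$ be a metric space with at least two points. Let $\cC(\cX)$ be the
family of all bandit environments on $\cX$ with a continuous mean-payoff
function. Table~\ref{tab:four} shows that only four behaviors occur. Its first
line is due to \cite{LR85,ACF02,BMS11}. Its last line, and the convergence in the
third, are due to \cite[Theorem~4 and Lemma~2]{BMS11}. The next theorem supplies
the rest.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Metric space & Cumulative regret & Simple regret\\
\midrule
Finite & $C\ln n$ & $Ce^{-n/C}$\\
Countably infinite and compact & exactly the rates $\gg\ln n$
 & exactly the rates $e^{-o(n)}$\\
Any other separable space & $o(n)$, arbitrarily slowly
 & $o(1)$, arbitrarily slowly\\
Not separable & $o(n)$ is impossible & $o(1)$ is impossible\\
\bottomrule
\end{tabular}
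\caption{\label{tab:four}The best distribution-dependent guarantees on
$\cC(\cX)$, for each regret taken separately.}
\end{table}

\begin{theorem}
\label{th:metric}
If $\cX$ is countably infinite and compact, then $\cC(\cX)$ admits a pair of
rates if and only if the pair is admissible.

If $\cX$ is uncountable or is not compact, then for every forecaster $A$ and
every sequence $\gamma_n\to0$ there is $\nu\in\cC(\cX)$ such that
$r_n(A,\nu)\geq\gamma_n$ and $R_n(A,\nu)\geq n\gamma_n$ for infinitely many $n$.
\end{theorem}

\begin{proof}
On a compact space every continuous environment has an optimal arm. If the space
is also countable, $\cC(\cX)$ is a countable union of families with a common
optimal arm. The first statement then follows from Theorem~\ref{th:char} and
Lemma~\ref{lm:lower}.

For the second statement we hide ever smaller bumps, in the spirit of the lower
bounds of \cite{BMS11,KS10}. Call a closed set \emph{rich} if it is nonempty and
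perfect, or infinite and discrete. An uncountable compact metric space contains a
set of the first kind, and a noncompact one contains a set of the second kind. A
rich set contains any finite number of disjoint rich subsets. In the first case,
take the closures of its intersections with small balls around distinct points of
it. In the second case, partition it into infinite parts.

We construct decreasing rich sets $Q_m$, decreasing open sets $U_m\supseteq Q_m$,
and, for $m\geq1$, continuous functions $\phi_m:\cX\to[0,1]$ equal to $1$ on
$Q_m$ and to $0$ outside $U_m$. Start with any rich set $Q_0$ and $U_0=\cX$.
Given the construction up to $m$, let $\nu_m$ be the Bernoulli environment with
mean-payoff function
\[
\mu_m=\frac14+\sum_{l=1}^m2^{-l-1}\phi_l .
\]
Choose $n_m>m$ with $\gamma_{n_m}\leq2^{-m-2}$. Take $2(n_m+1)$ disjoint rich
subsets of $Q_m$, with disjoint open neighborhoods inside $U_m$. The points
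$I_1,\ldots,I_{n_m},J_{n_m}$ meet at most $n_m+1$ of these neighborhoods. So one
of the neighborhoods is avoided with probability at least $1/2$ under $\nu_m$.
Call it $U_{m+1}$, call its rich subset $Q_{m+1}$, and obtain $\phi_{m+1}$ from
Urysohn's lemma.

The functions $\mu_m$ converge uniformly to a continuous function $\mu$ with
supremum $3/4$. Let $\nu$ be the corresponding Bernoulli environment. Outside
$U_{m+1}$ we have $\mu=\mu_m\leq3/4-2^{-m-1}$. The probability of avoiding
$U_{m+1}$ up to round $n_m$ is therefore the same under $\nu$ as under $\nu_m$.
Hence $r_{n_m}(A,\nu)\geq2^{-m-2}$ and $R_{n_m}(A,\nu)\geq n_m2^{-m-2}$ for every
$m$.
\end{proof}

\section{No exploration without lower confidence bounds}
\label{sec:lcb}

We now drop the assumptions that the rewards are bounded and that $\cX$ is
metric. Following \cite{BMS11}, a family is \emph{explorable} if some forecaster
has $r_n\to0$ in each of its environments.

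A \emph{reward model} is a nonempty set $\cD$ of integrable laws $P$ on
$\mathbb R$, with means $m(P)\in[0,1]$, that is stable under shrinking: if
$Y\sim P\in\cD$ and $c,u\in[0,1]$, then the law of $c+u(Y-c)$ is in $\cD$. In
particular $\cD$ contains the Dirac masses $\delta_c$ for $c\in[0,1]$. We say
that $\cD$ \emph{has lower confidence bounds} if for each $\alpha\in(0,1)$ there
are statistics $\Lambda_n^\alpha$ of $n$ i.i.d.\ observations, possibly
randomized, such that for every $P\in\cD$,
\[
\P\bigl\{\Lambda_n^\alpha>m(P)\bigr\}\leq\alpha\quad\mbox{for all } n,
\qquad\mbox{and}\qquad
\P\bigl\{\Lambda_n^\alpha<m(P)-\alpha\bigr\}\longrightarrow0 .
\]
One-sided inference of this kind is studied in \cite{Don88}.

Let $\cX$ be a completely regular Hausdorff space, with the $\sigma$-algebra
generated by the continuous real functions. A probability measure $\lambda$ on
$\cX$ is \emph{strictly positive} if $\lambda\{f>0\}>0$ for every continuous
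$f:\cX\to[0,1]$ that is not identically zero. A metric space carries such a
measure if and only if it is separable \cite[Lemma~4]{BMS11}. Let $\cC(\cX,\cD)$
be the family of bandit environments with all reward laws in $\cD$ and a
continuous mean-payoff function.

\begin{theorem}
\label{th:lcb}
Let $\cX$ be infinite. The family $\cC(\cX,\cD)$ is explorable if and only if
$\cX$ carries a strictly positive probability measure and $\cD$ has lower
confidence bounds.
\end{theorem}

Explorability only asks for convergence in each environment separately. The
theorem says that it nevertheless forces a guarantee that is uniform over $\cD$
and valid at every sample size.

\begin{example}
Nonnegative rewards have lower confidence bounds, with no moment condition beyond
the mean. It suffices to average the observations truncated at $n^{1/4}$ and to
subtract $n^{-1/4}\sqrt{\ln(1/\alpha)/2}$. With such rewards every separable
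space is explorable. So is every product $\{0,1\}^\kappa$, separable or not,
thanks to the uniform product measure.

The model of all finitely supported laws with mean in $[0,1]$ has no such bounds,
by the argument of Bahadur and Savage \cite{BS56}: a law with mean $0$ can put
mass arbitrarily close to $1$ on the value $1$. Thus even $[0,1]$ is not
explorable if we only know that each arm has a finite variance.
\end{example}

\subsection{The two conditions imply explorability}

\begin{proof}
Draw $x_1,x_2,\ldots$ independently from $\lambda$ and proceed in regimes
$k=4,5,\ldots$ In regime $k$, pull each of $x_1,\ldots,x_k$ exactly $k^2$ times,
and divide its rewards into $k$ blocks of size $k$. For $4\leq q\leq k$, compute
$\Lambda_k^{1/q}$ on each block of $x_i$, and let $S_{i,q}$ be a median of these
$k$ values. Choose $(i,q)$ that maximizes $S_{i,q}$, and recommend $x_i$
throughout the next regime.

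Condition on the points $x_i$. The inequality $S_{i,q}>\mu(x_i)$ requires half of
the blocks to overestimate $\mu(x_i)$, and each does so with probability at most
$1/4$. By Hoeffding's inequality, $S_{i,q}\leq\mu(x_i)$ holds for all $(i,q)$
with probability at least $1-k^2e^{-k/8}$.

Now fix $q$. As $\lambda$ is strictly positive, almost surely some $x_i$ has
$\mu(x_i)>\mu^*-1/q$. For this $i$, Markov's inequality, applied to the number of
blocks with a value below $\mu(x_i)-1/q$, shows that $S_{i,q}\geq\mu^*-2/q$ with
probability tending to $1$. The recommended arm therefore has regret at most
$2/q$ with probability tending to $1$. Since $q$ is arbitrary and regrets lie in
$[0,1]$, we get $r_n\to0$.
\end{proof}

\subsection{Explorability implies the two conditions}

\begin{proof}
Let $A$ have vanishing simple regret on $\cC(\cX,\cD)$.

\medskip
\textbf{Step 1} finds the measure, by the argument of \cite{BMS11}. Run $A$ in
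the environment where all rewards are $0$. Let $\lambda$ be a mixture, with
positive weights, of the laws of all the $I_n$ and $J_n$. Suppose that
$f:\cX\to[0,1]$ is continuous and $\lambda\{f>0\}=0$. Then $A$ behaves in the
same way in the environment $x\mapsto\delta_{f(x)}$, and its simple regret there
is always $\sup f$. Hence $f=0$.

\medskip
\textbf{Step 2} extracts a test from $A$. Fix $0\leq c<b\leq1$ and $\alpha>0$. An
infinite Hausdorff space has infinitely many disjoint nonempty open sets. By
complete regularity there are continuous functions
$\phi_0,\phi_1,\ldots:\cX\to[0,1]$, each taking the value $1$, such that the sets
$U_k=\{\phi_k>0\}$ are disjoint.

Let $\omega=(P_1,P_2,\ldots)$ be a sequence in $\cD$ with $m(P_k)\to c$, and put
$P_0=\delta_b$. Define an environment $\nu_\omega$ as follows. An arm $x\in U_k$
pays $c+\phi_k(x)(Y-c)$ with $Y\sim P_k$, and all other arms pay $c$. The
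mean-payoff function is $c+\sum_k(m(P_k)-c)\phi_k$. This series converges
uniformly, so $\nu_\omega\in\cC(\cX,\cD)$.

Let
\[
\cD_k=\Bigl\{P\in\cD:\ |m(P)-c|<\frac{b-c}{2k}\Bigr\}
\qquad\mbox{and}\qquad
\Omega=\prod_{k\geq1}\cD_k .
\]
With the product of the discrete topologies, $\Omega$ is nonempty and completely
metrizable. For $\omega\in\Omega$ we have $\mu^*=b$, and every arm outside $U_0$
has regret at least $(b-c)/2$. Hence $p_n(\omega)=\P_\omega\{J_n\notin U_0\}$
tends to $0$.

Each $p_n$ is continuous on $\Omega$. Indeed, if $\omega'$ agrees with $\omega$
in the first $k$ coordinates, the two environments agree outside
$V_k=\bigcup_{l>k}U_l$. So
$|p_n(\omega')-p_n(\omega)|\leq\sum_{t\leq n}\P_\omega\{I_t\in V_k\}$, and this
tends to $0$ because the sets $V_k$ decrease to the empty set.

The sets $\{\omega:p_n(\omega)\leq\alpha\mbox{ for all }n\geq N\}$ are therefore
closed, and they cover $\Omega$. By Baire's theorem, for some $N$ and $k$, the
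$N$-th set contains all $\omega\in\Omega$ that begin with some fixed
$P_1,\ldots,P_{k-1}$.

Given $n$ observations from an unknown $P\in\cD$, we can simulate $n$ rounds of
$A$ in $\nu_\omega$ for
$\omega=(P_1,\ldots,P_{k-1},P,\delta_c,\delta_c,\ldots)$. The simulation does not
use the value of $m(P)$. Declare the test positive if $n\geq N$ and $J_n\in U_k$.
If $P\in\cD_k$, it is positive with probability at most $\alpha$, for every $n$.
If $m(P)>b$, every arm outside $U_k$ has regret at least $m(P)-b$, so the test is
positive with probability tending to $1$.

\medskip
\textbf{Step 3} assembles the confidence bound. Let $0\leq a<b\leq1$. For each
$c\in[0,a]$, Step~2 gives a test that has level $\alpha$ when $m(P)$ lies in an
open interval around $c$. Finitely many of these intervals cover $[0,a]$. The
test that is positive when all the corresponding tests are positive has level
$\alpha$ on $\{m(P)\leq a\}$, and its power tends to $1$ whenever $m(P)>b$.

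Finally, take an integer $q\geq2/\alpha$. For $0\leq i<q$, use this test with
$(a,b)=(i/q,(i+1)/q)$ and level $\alpha/q$. Let $\Lambda_n^\alpha$ be the largest
$i/q$ whose test is positive, or $0$ if there is none. A union bound gives
$\P\{\Lambda_n^\alpha>m(P)\}\leq\alpha$, and $\Lambda_n^\alpha\geq m(P)-2/q$ with
probability tending to $1$.
\end{proof}

\section{An additional remark on the scope of the results}

The constant of Theorem~\ref{th:main} depends on the environment only through
$\ell^*$, which measures how hard it is to expose the false claims that precede
the first true one. It can be very large, and the result should be read as an
asymptotic one. Some dependence on the environment is unavoidable at fast rates,
since the minimax cumulative regret with two arms is already of order $\sqrt n$.

Corollary~\ref{cor:minimax} reduces distribution-dependent rates to minimax
rates, but it does not compute the latter. It also leaves out the two endpoints.
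A countable union of families with logarithmic cumulative regret achieves every
rate $\gg\ln n$, and a countable union of families with exponential simple regret
achieves every rate $e^{-o(n)}$. Lemma~\ref{lm:lower} shows that the endpoints
themselves can be lost. We do not characterize the families that attain them.

\end{document}
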